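# A Multicast Switch Without Network Coding Has an EXP-Complete Rate Region and Can Need Superpolynomial Buffers

Claude

*Autonomous unpublished manuscript*

*Abstract*— With intra-flow network coding, the rate region of a multicast crossbar switch is described by the stable set polytope of a small graph. It has been open whether fanout splitting without coding admits a similar description. We show that it does not. For an explicitly listed set of flows, deciding achievability without coding is NP-complete with two inputs and EXP-complete with three or more. With coding it takes polynomial time for any fixed number of inputs. For some sets of $O(N)$ flows in a $3\times N$ switch, every stable set formulation of the uncoded region needs $2^{\Omega(N)}$ vertices or coefficients of $2^{\Omega(N)}$ bits.

The difference also appears in the queues. We construct $3\times N$ traffic patterns on which coding gives no throughput gain, but a large gain in backlog. Under Bernoulli arrivals at any load $\rho\in[\rho_0,1)$, every uncoded scheduler has long-run mean backlog at least $2^{N^\alpha}$, while coding over pairs of packets achieves $O(N/(1-\rho))$. Here $\rho_0<1$ and $\alpha>0$ are absolute constants. These are worst-case results. The lower bounds on size and backlog use no complexity assumption.

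## I. INTRODUCTION

For unicast traffic, the input-queued crossbar switch has a simple theory. The port capacities are the only constraints on the rates, and maximum weight matching attains them [3]. Multicast traffic behaves differently. Marsan *et al.* [4] described the rate region with fanout splitting through an exponentially large system that tracks every residual fanout. Andrews *et al.* [5] showed that multicast scheduling is NP-hard. If fanout splitting is forbidden, the region is the stable set polytope of a conflict graph [6].

Sundararajan *et al.* [1] let the inputs code across the packets of a flow, and found two benefits. The first is throughput: in their examples, coding replaces a speedup of nearly 1.5. The second, which they considered more important, is that the region is described by the stable sets of a graph with one vertex per sub-flow. Both [1] and its journal version [2] point out that no such description is known without coding.

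This leaves open whether the uncoded switch is really more complicated, or only less well understood. NP-hardness does not decide the matter, since membership in a stable set polytope is itself NP-hard. It also leaves open whether the complication costs anything in a running switch. We answer both questions.

1) Achievability without coding is NP-complete for two inputs and EXP-complete for three or more (Theorems 1 and 2). Since P $\neq$ EXP, the three-input problem has no polynomial-time algorithm. With coding it has one.
2) Some uncoded rate regions with three inputs have no stable set formulation of subexponential size (Theorem 3).
3) For some three-input patterns, under Bernoulli arrivals at a fixed fraction of the *uncoded* capacity, coding reduces the mean backlog from at least $2^{N^\alpha}$ to $O(N)$ (Theorem 4). The lower bound holds even for schedulers with unlimited computation and knowledge of future arrivals.

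The patterns are constructed for the purpose, and the fraction of capacity in the third result is close to 1.

To our knowledge, NP-hardness was the strongest earlier hardness result for the uncoded switch. Papadimitriou and Tsitsiklis [7] proved EXP-completeness for the control of closed multiclass queueing networks, where the network is part of the instance. Here an instance consists only of fanout sets and rates for a single hop. Shah, Tse and Tsitsiklis [8] showed that low delay is hard to achieve in wireless networks, but their bounds concern efficient schedulers and rest on complexity assumptions. Kakhbod and Tabatabaei Yazdi [9] showed that routing regions of networks can require exponentially large coefficients. The numbers in Theorem 3 are doubly exponential.

Our method is to show that an uncoded schedule solves a Boolean formula in a finite cover of a graph. Constraints in finite covers are familiar from the work of Vontobel and Koetter on pseudo-codewords [10]. To tolerate a constant amount of slack, we test constraints along all short paths, in the spirit of Dinur's graph powering [11]. We also use an entropy increment argument for random walks, of the kind found in [12].

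Section II illustrates the basic mechanism. Section III treats the rate region, Section IV treats the backlog, and Section V concludes.

## II. AN OUTPUT THAT EVALUATES A CLAUSE – AN EXAMPLE

Let packets $P_1,P_3$ wait at input 1 and $P_2$ at input 2, and let output $j$ want all three. Suppose that $P_1,P_2$ are sent together in one slot, and $P_2,P_3$ in another. Output $j$ can take only two packets from these slots. One extra opportunity is enough, whichever packet it offers (Table I).

| Extra slot | Slot $\{P_1,P_2\}$ | Slot $\{P_2,P_3\}$ |
|---|---|---|
| $P_1$ | $P_2$ | $P_3$ |
| $P_2$ | $P_1$ | $P_3$ |
| $P_3$ | $P_1$ | $P_2$ |

TABLE I. THE PACKETS TAKEN BY OUTPUT $j$

The same holds for $k$ packets linked into a tree by $k-1$ slots. Root the tree at the packet that is available elsewhere, and take every other packet in the slot that links it to its parent. We call this the *rooting rule*.

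An output thus enforces an OR of decisions about individual packets, which may be far apart in the schedule. With coding only time averages matter, and two opportunities that each occur half of the time add up to one.

## III. THE RATE REGION

We use the model of [1]. The switch has $K$ inputs and $N$ outputs. A flow $f$ has an input, a nonempty fanout set $J_f$, and a rate $r_f$. A traffic pattern is an explicit list of $F$ flows with rational rates. We allow two flows to have the same input and fanout, since merging them changes nothing.

Packets are indivisible. In each slot an input sends at most one packet, and an output listens to at most one input. Without coding, a packet is *complete* when every output in its fanout has received it. The order of service and the splitting of fanouts are unrestricted.

*Definition 1 (**Uncoded Rate Region**):* Take a variable $y_S\ge0$ for each tuple $S=(S_1,\dots,S_K)$ of disjoint sets of outputs. Take a variable $z_{f,\pi}\ge0$ for each flow $f$ and each partition $\pi$ of $J_f$. Let $s_0(\mathbf r)$ be the minimum of $\sum_S y_S$ subject to

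$$\sum_\pi z_{f,\pi}=r_f,\qquad \sum_{f\text{ at }i}\ \sum_{\pi\ni J}z_{f,\pi}\le\sum_{S:\,S_i=J}y_S$$

for all flows $f$, inputs $i$ and nonempty sets $J$. The uncoded rate region is $\Gamma_0=\{\mathbf r\ge0:s_0(\mathbf r)\le1\}$.

This is the usual region. A schedule that completes $n_f$ packets of each flow in $T$ slots shows that $s_0(\mathbf n)\le T$. Conversely, clearing denominators in a rational optimum gives, for some $T$, a frame that completes $Tr_f$ packets of each flow in $Ts_0(\mathbf r)$ slots. Thus $s_0$ is the fabric speed needed without coding.

Let $\Gamma$ be the region with intra-flow linear coding. By [1, Theorem 1], $\mathbf r\in\Gamma$ exactly when some time-sharing of switch configurations connects each flow $f$ to each $j\in J_f$ for at least a fraction $r_f$ of the time.

*Proposition 1:* For fixed $K$, membership in $\Gamma$ is decidable in polynomial time.

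*Proof:* There are at most $(F+1)^K$ sets $U$ containing at most one flow per input. Once $U$ is chosen, the outputs choose independently which of its flows to receive. So $\mathbf r\in\Gamma$ if and only if there are nonnegative $y_U$ and $x_{U,f,j}$ with $\sum_U y_U\le1$, with $\sum_{f\in U}x_{U,f,j}\le y_U$, and with $\sum_{U\ni f}x_{U,f,j}\ge r_f$ for $j\in J_f$. This linear program has polynomial size. ∎

### A. From formulas to traffic patterns

*Definition 2 (**Graph Formula**):* A graph formula consists of a bipartite multigraph $B$, Boolean variables each located at a vertex of $B$, and clauses. A clause is a disjunction of at least two distinct literals, together with a subtree of $B$ that contains their locations. This subtree is its *support*. Every vertex has an edge or a variable. The *width* $w$ is the maximum, over vertices, of the degree plus the number of variables.

A unit clause $\lambda$ can be replaced by $\lambda\vee y$ and $\lambda\vee\neg y$, where $y$ is a new variable.

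*Definition 3 (**Solution**):* An $m$-lift replaces each vertex by $m$ copies, each with its own variables, and each edge by a perfect matching between the copies of its ends. Since supports are trees, each clause lifts to $m$ clauses with disjoint supports. A solution of order $m$ consists of an $m$-lift, an assignment to its variables, and a set of *faulty* vertices. Every lifted clause whose support has no faulty vertex must be satisfied. The solution is *exact* if no vertex is faulty.

We turn a graph formula into a traffic pattern with three inputs. Number the sides of $B$ as 1 and 2. Introduce one *kind* of slot for each edge, and two kinds $x,\neg x$ for each variable $x$. Let $L$ be the number of kinds.

Each vertex on side $i$ has a *hub* flow at input $i$. Table II lists the outputs, the flows of inputs 1 and 2 that want them, and the kinds in which they are *open*.

| Output | Wanted by | Open in the kinds |
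|---|---|---|
| $[e,v]$, for an edge $e$ with end $v$ | the hub of $v$ | $e$ |
| $[x]$, for a variable $x$ at $v$ | the hub of $v$, and a unicast from the same input | $x$ and $\neg x$ |
| $[i]$, for $i=1,2$ | a unicast from input $i$ | the literals located on side $3-i$ |
| $[c]$, for a clause $c$ | the hubs of the vertices in its support | the edges of its support, and the literals of $c$ |
| $[0]$ | none | none |

TABLE II. THE PATTERN OF A GRAPH FORMULA

Input 3 has one *control* flow for each kind. Its fanout consists of all outputs that are not open in that kind.

A *period* of traffic contains one packet of every flow, except that the flow to $[i]$ has one packet for each kind in which $[i]$ is open. (If there is no such kind, that flow is omitted.) The rate vector $\mathbf r$ is one period per $L$ slots. Input 3 is then fully loaded. Also $\sum_f r_f\le3$, $F\le3L$ and $L\le2N$.

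The *tags* of input $i\in\{1,2\}$ are $[i]$ and the outputs $[e,v]$ and $[x]$ with $v$ and $x$ on side $i$. Table II shows three things:

- Each kind opens exactly one tag of input $i$.
- Each packet of input $i$ has at most $w$ tags in its fanout.
- A period contains exactly $L$ pairs formed by a packet of input $i$ and a tag in its fanout.

*Lemma 1:* The pattern has the following properties.

(a) $\mathbf r\in\Gamma$. A frame of $2L$ slots suffices, coding over pairs of packets in any field with at least $2w$ elements.

(b) If an assignment on an $m$-lift violates at most $d$ lifted clauses, then $m$ periods can be completed without coding in $mL+d$ slots.

(c) If $m$ periods can be completed without coding in $mL+D$ slots, then there is a solution of order $m$ with at most $12wD$ faulty vertices.

In particular, $\mathbf r\in\Gamma_0$ if and only if the formula has an exact solution of some order.

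*Proof:*

**Achievability without coding:** Use $m$ slots of each kind. In each, send a control packet of that kind to its whole fanout. Identify the hub packets of $v$ with the copies of $v$.

Assign the slots of kind $e$ to the lifted edges over $e$. In each such slot, send the two end packets to their tags.

Let $x$ be a variable at $v$, on side $i$. Give each copy of $v$ one slot of kind $x$ and one of kind $\neg x$. Send the hub packet to $[x]$ in the slot of the true literal, and a unicast packet to $[x]$ in the other. In both slots, input $3-i$ sends a packet to $[3-i]$.

This serves all tags. For each satisfied lift of a clause $c$, output $[c]$ takes one packet in the slot of a true literal of $c$, and takes the others by the rooting rule. For a violated lift, root the support anywhere and send the root to $[c]$ in an additional slot. Different lifts of $c$ use different slots. This proves (b).

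**Achievability with coding:** Use two slots of each kind, with the control flows and the flows to $[1],[2]$ served as before. The hub of $v$ transmits in both slots of each edge at $v$, and in one slot of each literal at $v$. The other slot of that literal carries the unicast.

The hub makes at most $2w$ transmissions. Let them be pairwise linearly independent combinations of its two packets. Each of its tags receives two of them. An output $[c]$ applies the rooting rule twice, with two different literals of $c$ and the two different slots of each edge. It therefore receives two combinations from each hub that it wants. This proves (a).

**Converse:** Input 3 has $mL$ packets, so at most $D$ of them are sent more than once. Call a slot *clean* if it carries a control packet that is sent only once. At most $2D$ slots are not clean. A clean slot has a kind, and only outputs open in that kind can listen to inputs 1 and 2.

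Fix $i\in\{1,2\}$. For each of its $mL$ packet–tag pairs, mark one slot in which the packet reaches the tag. The slots that are not clean get at most $2wD$ marks in total. A clean slot gets at most one. Call a slot *good for $i$* if it is clean and marked. All but $D+2wD\le3wD$ slots are good for $i$.

Declare a hub packet faulty if it is ever sent in a slot that fails to be good for both inputs. There are at most $6wD$ such slots, and hence at most $12wD$ faulty packets.

A non-faulty hub packet of $v$ is sent exactly once per tag. That is, it is sent in one slot of kind $e$ for each edge $e$ at $v$, in one slot of kind $x$ or $\neg x$ for each variable $x$ at $v$, and nowhere else. Make true the literals in whose slots it is sent. Assign the variables of faulty packets arbitrarily.

A slot of kind $e$ that is good for both inputs carries hub packets of the two ends of $e$. Each packet has one mark per tag, so these slots define a matching. It covers every non-faulty packet of the two ends. Extend it to a perfect matching. Doing this for every edge defines an $m$-lift.

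Consider a lift of a clause $c$ whose support consists of $k$ non-faulty packets. Output $[c]$ needs $k$ slots to receive them. It can do so only in the $k-1$ slots of the support's edges and in the slots of true literals of $c$. So some literal is true. This proves (c).

The last statement follows from (b) with $d=0$, and from (c) with $D=0$ applied to an optimal frame. ∎

### B. Two inputs

Call a set of flows *separated* if it contains flows from both inputs and no output lies in all of their fanouts.

*Theorem 1:* For $K=2$,

$$s_0(\mathbf r)=\sum_f r_f-\max\Big\{\sum_U y_U:\ y\ge0,\ \sum_{U\ni f}y_U\le r_f\text{ for all }f\Big\},$$

where $U$ ranges over the separated sets. Membership in $\Gamma_0$ is NP-complete.

*Proof:* Given a schedule, form a multigraph whose vertices are the packets. A slot carrying two packets is an edge, and a slot carrying one is a loop. A component with $k$ packets has at least $k$ slots unless it is a tree, in which case it has $k-1$. A tree component contains packets of both inputs, since every packet is sent. No output wants all of its packets, so its flows form a separated set. Counting the tree components with each flow set gives a feasible $y$, and proves the lower bound on $s_0$.

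Conversely, take one packet from each flow of a separated set $U$. Link them into a tree by $|U|-1$ slots, each joining packets of different inputs. Every output roots this tree at a packet it does not want, and receives the packets it wants by the rooting rule. Scale an optimal $y$ to integers, use $y_U$ such trees, and send the remaining packets one per slot. This proves the formula.

A basic optimal $y$ has at most $F$ nonzero entries, each of polynomial length. So the problem is in NP.

For hardness, regard a CNF formula as a graph formula with one vertex, on side 1. It has an exact solution if and only if it is satisfiable. Input 2 and output $[2]$ interact with nothing else and can be deleted, which leaves two inputs. ∎

*Remark 1:* Take one broadcast of rate $r_0$ at input 1, and unicasts of rates $r_j$, with sum $R$, from input 2 to distinct outputs. The formula gives $s_0=\max\{R,\ r_0+R/2,\ r_0+\max_{j\ge1} r_j\}$. This recovers the region stated without proof in [1, Section IV-B].

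### C. Three inputs

Let $\mathcal R$ be a set of triples of $n$-bit strings, given by a circuit. Call a nonempty list of triples from $\mathcal R$ *balanced* if its three columns are equal as multisets. Repetitions are allowed.

Define a graph formula $\Phi_{\mathcal R}$ on two vertices $u,v$, joined by parallel edges $e_1,e_2,e_3$. Vertex $u$ holds an $n$-bit string $z$. Vertex $v$ holds strings $x^1,x^2,x^3$ and one variable for each gate of the circuit. Clauses with support $\{v\}$ say that the gates are evaluated correctly and that the circuit accepts $(x^1,x^2,x^3)$. For each $i$ and $k$, two clauses with support $e_i$ say that $z_k=x^i_k$.

The size of $\Phi_{\mathcal R}$ is linear in $n$ plus the circuit size. It has an exact solution of order $m$ if and only if $\mathcal R$ has a balanced list of length $m$.

*Theorem 2:* For every fixed $K\ge3$, and also when $K$ is part of the input, membership in $\Gamma_0$ is EXP-complete. Hardness holds even for patterns in $\Gamma$ whose rates have a common denominator of at most $2N$.

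*Proof:* The linear program in Definition 1 has exponential size, so the problem is in EXP. By Lemma 1, it remains to show that the existence of a balanced list is EXP-hard.

Fix a deterministic one-tape machine running in exponential time, and an input. Choose an odd number $M$, of polynomially many bits, that exceeds twice the running time plus the input length. Run the machine on a circular tape indexed by $\mathbb Z_M$, and let the halting configuration persist. The content of a cell includes the machine's state if the head is there.

For $0\le t<M$, let $c(t,j)$ be the pair of contents of cells $j,j+1$ at time $t$. A cell is determined by itself and its two neighbors one step earlier. So there is a fixed function $g$ such that

$$c(t+1,j+1)=g\big(c(t,j),c(t,j+2)\big)\qquad(t<M-1).$$

A *fact* is a tuple $(t,j,a)$, where $t,j\in\mathbb Z_M$ and $a$ is a pair of cell contents. It is *true* if $a=c(t,j)$. Let $\mathcal R$ consist of the triples

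$$\big((t,j,a),\ (t,j+2,a'),\ (t+1,j+1,a'')\big)$$

that satisfy one of the following:

- $t<M-1$ and $a''=g(a,a')$;
- $t=M-1$, $a''=c(0,j+1)$, and $a$ contains no rejecting state.

A circuit for $\mathcal R$ can be constructed in polynomial time.

If the machine accepts, take for each $(t,j)$ the triple of true facts. Every true fact appears once in each column, so this list is balanced.

Conversely, take a balanced list. Each of its facts occurs in the third column, so induction on $t$ shows that all of them are true. Each also occurs in the first column. Hence the set of pairs $(t,j)$ that occur is closed under adding $(0,2)$ and $(1,1)$. Since $M$ is odd, this set is all of $\mathbb Z_M^2$. So every true fact with $t=M-1$ occurs in the first column, and none contains a rejecting state. The machine therefore accepts. ∎

### D. No small stable set formulation

*Definition 4 (**Stable Set Formulation**):* A stable set formulation of size $d$ consists of a graph $G$ with at most $d$ vertices and finitely many linear inequalities in $(\mathbf x,\mathbf r)$. The coefficients are integers of absolute value at most $2^d$. It describes the set of $\mathbf r\ge0$ for which some $\mathbf x$ in the stable set polytope of $G$ satisfies the inequalities.

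The number of inequalities is unrestricted, and the formulation need not be efficiently constructible. The enhanced conflict graph of [1] gives a formulation of $\Gamma$ of size at most $FN$.

*Theorem 3:* For infinitely many $N$, there are $O(N)$ flows in a $3\times N$ switch for which every stable set formulation of $\Gamma_0$ has size $2^{\Omega(N)}$.

*Proof:* Let $M=2^n-1$ and

$$\mathcal R=\{(k,k+1,0),\ (k,0,k+1):\ 0\le k<M\}.$$

This relation has a circuit of size $O(n)$. So the pattern $\mathbf r$ of $\Phi_{\mathcal R}$ has $N,F,L=\Theta(n)$. No list is balanced, because its largest number cannot occur in the first column. Thus $s_0(\mathbf r)>1$.

Now list each of the two triples beginning with $k$ exactly $2^{M-1-k}$ times. The list has length $m=2^{M+1}-2$. Its first column contains each $k<M$ exactly $2^{M-k}$ times. Each other column is obtained from the first, as a multiset, by changing a single 0 to $M$.

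This gives an assignment on an $m$-lift that violates at most $2n\le L$ clauses. By Lemma 1(b), $s_0(\mathbf r)\le1+1/m$. So $\theta^*=\max\{\theta:\theta\mathbf r\in\Gamma_0\}=1/s_0(\mathbf r)$ satisfies

$$0<1-\theta^*\le2^{-M}.$$

Given a formulation of size $d$, the number $\theta^*$ is a coordinate of a vertex of a polytope in the at most $d+1$ variables $(\mathbf x,\theta)$. By Cramer's rule, the facets of the stable set polytope have integer coefficients bounded by $(d+1)!$. Substitute $\theta\mathbf r$ in the other inequalities and multiply them by $L$. Their coefficients become integers bounded by $3L2^d$.

By Cramer's rule again, $\theta^*$ has denominator $2^{O(d^3+d\log L)}$. This denominator is at least $2^M$. Hence $d=2^{\Omega(n)}$. ∎

## IV. BACKLOG AT A CONSTANT LOAD

The results above concern the boundary of $\Gamma_0$. We now show that the difficulty persists when all rates are reduced by a constant factor. By Lemma 1(c), we need a formula of constant width that has an exact solution, but has no solution of small order even when a constant fraction of the vertices is faulty.

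### A. Tools

We use three known results.

*Expanders* [13, Section 4.4]. For a prime $p$, let $X_p=\mathbb F_p\cup\{\infty\}$, with the permutations $\sigma_1(x)=x+1$ and $\sigma_2(x)=-1/x$. There is an absolute constant $h>0$ such that every $S\subseteq X_p$ satisfies

$$|\sigma_1S\setminus S|+|\sigma_2S\setminus S|\ge h\min\{|S|,|X_p\setminus S|\}.$$

For a probability distribution $\mu$ on $X_p$, put $\nabla\mu=\sum_{i=1}^2\|\sigma_i\mu-\mu\|_1$. Let $z(\mu)$ be the fraction of points outside its support. For each level set $S=\{\mu>\theta\}$ with $\theta\ge0$, the right side above is at least $hz(\mu)|S|$. Integrating over $\theta$ gives

$$\nabla\mu\ge2h\,z(\mu).\tag{1}$$

*Codes* [14]. There is a constant $\delta>0$ such that messages of every length have a binary linear encoding of linear length and relative distance at least $\delta$.

*Assignment testers* [11], a notion introduced in [15], [16]. There are constants $q$ and $\gamma>0$ with the following property. Every satisfiable circuit with input $y$ has a CNF formula $\psi(y,y')$ of polynomial size, with between 2 and $q$ distinct variables per clause, such that:

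- every accepted $y$ extends to a satisfying assignment;
- if $(y,y')$ violates a fraction $\beta$ of the clauses, then $y$ is within relative Hamming distance $\beta/\gamma$ of an accepted string.

This is the tester of [11], with its constraints written as clauses over bits.

### B. A formula that tolerates faults

Let $a_1,a_2$ be permutations of a finite set $\Omega$ of vertices. Suppose that each vertex has a *position* in $X_p$, with $\mathrm{pos}(a_iv)=\sigma_i\,\mathrm{pos}(v)$. A *short path* has at most $\ell$ steps, each of which applies one of $a_1^{\pm1},a_2^{\pm1}$. Given a set of faulty vertices, $v$ *sees* a position if some short path without faulty vertices leads from $v$ to a vertex in that position.

*Lemma 2:* For every $\eta\in(0,1)$ there are $\varepsilon,A>0$, depending only on $\eta$, with the following property. If $\ell=\lceil A\ln|X_p|\rceil$ and at most $\varepsilon|\Omega|$ vertices are faulty, then all but $\eta|\Omega|$ vertices see all but $\eta|X_p|$ positions.

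*Proof:* Let $V_0$ be uniform on $\Omega$. Let $G_0,G_1,\dots$ be independent and uniform on the five symbols $1,a_1^{\pm1},a_2^{\pm1}$. Put $V_{k+1}=G_kV_k$ if neither $V_k$ nor $G_kV_k$ is faulty, and $V_{k+1}=V_k$ otherwise. The transition matrix is symmetric. So each $V_k$ is uniform, and each step is rejected with probability at most $2\varepsilon$. Assume $\varepsilon\le1/4$.

Let $Y_k=\mathrm{pos}(V_k)$ and $H_k=H(Y_k\mid V_0)$, in nats. Since $0\le H_k\le\ln|X_p|$, some $k<\ell$ has $H_{k+1}-H_k\le1/A$.

Let $Y'=\mathrm{pos}(G_kV_k)$. It equals $Y_{k+1}$ unless the step is rejected. When it differs, it is one of at most four neighbors of $Y_{k+1}$. With $H_b$ the binary entropy function, it follows that

$$H(Y'\mid V_0)\le H_{k+1}+H(Y'\mid Y_{k+1})\le H_{k+1}+H_b(2\varepsilon)+2\varepsilon\ln4 .$$

Also $H(Y'\mid V_0,G_k)=H_k$, because $G_k$ is independent of $(V_0,Y_k)$ and permutes the positions. Hence

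$$I(G_k;Y'\mid V_0)\le\kappa:=1/A+H_b(2\varepsilon)+2\varepsilon\ln4 .$$

Let $\mu_v$ be the law of $Y_k$ given $V_0=v$. Let $\bar\mu_v$ be the average of its five translates $g\mu_v$. Pinsker's and Jensen's inequalities give $E_{v,g}\|g\mu_v-\bar\mu_v\|_1\le\sqrt{2\kappa}$. The triangle inequality gives $\nabla\mu_v\le2\sum_g\|g\mu_v-\bar\mu_v\|_1$. Therefore $E_v\nabla\mu_v\le10\sqrt{2\kappa}$.

A non-faulty $v$ sees the whole support of $\mu_v$. By (1), the mean fraction of unseen positions is at most $\varepsilon+5\sqrt{2\kappa}/h$. Choose $A$ large and $\varepsilon$ small so that this is at most $\eta^2$, and apply Markov's inequality. ∎

Write $|B|$ for the number of vertices of $B$.

*Lemma 3:* There is a constant $\varepsilon>0$ such that, for all large $n$, some graph formula of size $n^{O(1)}$ has the following properties.

(a) Its graph $B$ is 8-regular, with one variable per vertex, and $|B|\ge n$.

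(b) It has an exact solution.

(c) If $m|B|\le2^{n-1}$, then every solution of order $m$ has more than $\varepsilon m|B|$ faulty vertices.

*Proof:* Fix $\eta\in(0,1)$ with $8\eta<h$ and $30\eta(1+q/\gamma)<\delta$. Take $\varepsilon$ and $A$ from Lemma 2.

**The tester:** Let $X=X_p$ for a prime with $2^n<p<2^{n+1}$. Let $\mathrm{Enc}:X\to\{0,1\}^\nu$ be given by a linear code of relative distance at least $\delta$. A circuit of polynomial size accepts exactly the strings

$$y(x)=\big(\mathrm{Enc}(x),\mathrm{Enc}(\sigma_1x),\mathrm{Enc}(\sigma_2x)\big),\qquad x\in X.$$

Call the three parts blocks 0, 1 and 2. Let $\psi$ be the assignment tester of this circuit, and let $C$ be its number of clauses.

**Positions:** Let $\Lambda=3\nu qC$. Let $P=X_{p'}$ for a prime with $2\Lambda\le p'\le4\Lambda$, so that $|P|\le5\Lambda$. Label the points of $P$ by variables of $\psi$ as follows. Reserve $qC$ points for each of the $3\nu$ bits of $y$. Reserve $3\nu$ points for each occurrence of a variable in a clause. Label the remaining points arbitrarily.

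Suppose that at most $\eta|P|$ points are discarded, and call a variable *lost* if no remaining point carries it. Then

$$\text{at most }15\eta\nu\text{ bits of }y\text{ are lost, and at most }5q\eta C\text{ clauses contain a lost variable.}\tag{2}$$

**The graph:** Put $\ell=\lceil A\ln|P|\rceil=O(\log n)$. Fix matrices $a_1,a_2,b_1,b_2$ that freely generate a subgroup of $SL_2(\mathbb Z)$. A nontrivial reduced word of length at most $2\ell+3$ is a non-identity matrix with entries of size $2^{O(\ell)}$. So all such words remain non-identity modulo a suitable $M=2^{O(\ell)}$, as in Margulis's construction [17].

The vertex set of $B$ is $P\times SL_2(\mathbb Z_M)\times\mathbb Z_2$. On the first factor, $a_i$ acts as $\sigma_i$ and $b_i$ acts trivially. Each of the four generators acts on the second factor by left multiplication, and on the third by adding 1. Join $v$ to $gv$ for each generator $g$.

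The graph is bipartite and 8-regular, has polynomial size, and has no cycle of length at most $2\ell+3$. Each vertex has a position in $P$, carries the label of that position, and holds one variable. Short paths use only $a_1^{\pm1}$ and $a_2^{\pm1}$.

**The clauses:** There are two types.

1) Take a vertex $v$ and a clause of $\psi$. For each variable of the clause, take a short path from $v$ to a vertex with that label. Impose the clause on the variables at the ends of these paths. The support is the union of the paths.
2) Take $v$, $i\in\{1,2\}$ and $k\le\nu$. Take a short path from $v$ to a vertex labeled by bit $k$ of block $i$. Take a short path from $b_iv$ to a vertex labeled by bit $k$ of block 0. Impose two clauses saying that the end variables are equal. The support consists of the two paths and the edge from $v$ to $b_iv$.

We include all such choices. Each support lies within distance $\ell+1$ of $v$, so it is a tree. There are at most $5^\ell$ short paths from a vertex, so the number of clauses is polynomial. This proves (a).

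**An exact solution:** Use the lift with vertices $(v,x)$, $x\in X$. Let $a_i$ fix $x$, and let $b_i$ send $x$ to $\sigma_ix$. For each $x$, fix a satisfying assignment of $\psi$ that extends $y(x)$. Give $(v,x)$ the value that this assignment gives to the label of $v$. Both types of clauses hold, which proves (b).

**No small solution:** Suppose that a solution on a lift $\Omega$ has $|\Omega|\le2^{n-1}$ and at most $\varepsilon|\Omega|$ faulty vertices. Through the lifted edges, each generator acts as a permutation of $\Omega$. Call $v\in\Omega$ *sound* if it sees all but $\eta|P|$ positions. By Lemma 2, at most $\eta|\Omega|$ vertices are not sound.

For a sound $v$, define an assignment $\omega_v$ to the variables of $\psi$. For each variable that labels a position seen by $v$, choose a fault-free short path to a vertex with that label, and take the value there. Set the other, lost, variables to 0.

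By the clauses of type 1, $\omega_v$ satisfies every clause of $\psi$ that has no lost variable. By (2) and the tester property, the $y$-part of $\omega_v$ differs from $y(x(v))$ in at most $15q\eta\nu/\gamma$ bits, for some $x(v)\in X$.

Suppose that $v$ and $b_iv$ are both sound. By the clauses of type 2, block $i$ of $\omega_v$ agrees with block 0 of $\omega_{b_iv}$, except at bits lost by one of them. There are at most $30\eta\nu$ such bits. So $\mathrm{Enc}(\sigma_ix(v))$ and $\mathrm{Enc}(x(b_iv))$ differ in at most $30\eta(1+q/\gamma)\nu<\delta\nu$ bits. Therefore

$$x(b_iv)=\sigma_i\,x(v).\tag{3}$$

Define $x(v)$ arbitrarily at the other vertices, and let $\mu$ be the law of $x(v)$ for uniform $v$. The variable $x(b_iv)$ also has law $\mu$, and (3) holds with probability at least $1-2\eta$. Hence $\nabla\mu\le8\eta<h$.

But $\mu$ is supported on at most $2^{n-1}<|X|/2$ points, so (1) gives $\nabla\mu\ge h$. This contradiction proves (c). ∎

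### C. The separation

At *load* $\rho$, each flow $f$ receives a packet in each slot with probability $\rho r_f$, independently over time. The switch starts empty. The *backlog* $Q(t)$ is the number of packets that have arrived by time $t$ and have not yet been recovered by all of their outputs.

*Theorem 4:* There are constants $\rho_0<1$ and $\alpha>0$ with the following property. For infinitely many $N$, the $3\times N$ switch has a pattern $\mathbf r$ with $O(N)$ flows such that:

(a) $\mathbf r\in\Gamma_0$, and $\theta\mathbf r\notin\Gamma$ for every $\theta>1$.

(b) At every load $\rho<1$, a periodic schedule that codes pairs of packets over $\mathbb F_{32}$ has $E[Q(t)]=O(N/(1-\rho))$ for all $t$.

(c) At every load $\rho\in[\rho_0,1)$, every uncoded scheduler has $E[Q(t)]\ge2^{N^\alpha}$ for all sufficiently large $t$.

*Proof:* Take the pattern of the formula in Lemma 3. It has $w=9$, $L=6|B|$ and $n\le N\le n^{O(1)}$. Part (a) holds because the formula has an exact solution and input 3 is fully loaded.

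**Achievability:** Repeat the frame of Lemma 1(a). At the start of each frame, take up to $2Lr_f$ waiting packets of each flow, and pad with dummy packets. The number left waiting obeys

$$W_{k+1}=(W_k+Z_k-2Lr_f)^+,$$

where $Z_k$ counts the arrivals to $f$ during frame $k$. The $Z_k$ are i.i.d., with mean $2\rho Lr_f$ and variance at most that mean. Kingman's bound [18] says that $E[W_k]$ is at most the variance divided by twice the magnitude of the drift. So $E[W_k]\le1/(2(1-\rho))$.

Adding the packets in service and the arrivals of the current frame gives

$$E[Q(t)]\le\frac{F}{2(1-\rho)}+12L .$$

This proves (b).

**Converse:** Let $m=\lfloor2^{n-1}/|B|\rfloor$, so that $mL\ge2^n$ for large $n$. If $m$ periods can be completed without coding in $mL+D$ slots, then Lemmas 1(c) and 3(c) give $108D>\varepsilon m|B|$. So $m$ periods need more than $(1+\varepsilon')mL$ slots, where $\varepsilon'=\varepsilon/648$.

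Put $\rho_0=1/(1+\varepsilon'/2)$ and $T=\lceil mL/\rho\rceil$, and let $t\ge T$. Let $Z_f$ count the arrivals to $f$ in the last $T$ slots up to time $t$. Keep the first $\min\{Z_f,mLr_f\}$ of these packets, together with their transmissions in those slots.

At most $Q(t)$ of the kept packets are incomplete. Complete each of them in one additional slot. Use one further slot for each packet still missing from $m$ full periods. The result is an uncoded schedule for $m$ periods. Hence, on every sample path,

$$T+Q(t)+\sum_f(mLr_f-Z_f)^+\ge(1+\varepsilon')mL .$$

Each $Z_f$ has mean at least $mLr_f$ and variance at most $T$. So each term of the sum has mean at most $\sqrt T$. Also $T\le(1+\varepsilon'/2)mL+1$. It follows that

$$E[Q(t)]\ge\frac{\varepsilon'mL}{2}-1-F\sqrt T .$$

Since $F=n^{O(1)}$, the right side is $\Omega(2^n)$. Since $N=n^{O(1)}$, it exceeds $2^{N^\alpha}$ for a suitable constant $\alpha>0$ and all large $n$. ∎

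*Remark 2:* By (a), the two switches have the same capacity along this ray. At every load below 1, repeating the frame of Lemma 1(b) keeps the uncoded queues stable. The gap in backlog is therefore not caused by a gap in throughput. The total arrival rate is between $\rho$ and 3, so Little's law gives the same separation for the mean delay in steady state.

## V. CONCLUSIONS

The simplification that network coding brings to the multicast switch cannot be obtained by a better analysis of fanout splitting. With three inputs, the coded region is given by a linear program of polynomial size. The uncoded region is EXP-complete, and in the worst case it has no stable set formulation of subexponential size. There are also patterns for which, at a fixed load below capacity, coding replaces a backlog of $2^{N^\alpha}$ by a linear one.

Our constants come from a general-purpose assignment tester, so $\alpha$ is small and $\rho_0$ is close to 1. It remains to find the lowest load at which uncoded switching can need superpolynomial buffers. It would also be useful to identify natural classes of fanout sets for which polynomial buffers suffice at every load below capacity.

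## REFERENCES

[1] J. K. Sundararajan, M. Médard, M. Kim, A. Eryilmaz, D. Shah and R. Koetter, "Network coding in a multicast switch," *Proc. IEEE INFOCOM*, 2007. arXiv:cs/0608044.

[2] M. Kim, J. K. Sundararajan, M. Médard, A. Eryilmaz and R. Koetter, "Network coding in a multicast switch," *IEEE Trans. Inf. Theory*, 2011. arXiv:0810.1735.

[3] N. McKeown, V. Anantharam and J. Walrand, "Achieving 100% throughput in an input-queued switch," *Proc. IEEE INFOCOM*, 1996.

[4] M. Ajmone Marsan, A. Bianco, P. Giaccone, E. Leonardi and F. Neri, "Multicast traffic in input-queued switches: optimal scheduling and maximum throughput," *IEEE/ACM Trans. Netw.*, 2003.

[5] M. Andrews, S. Khanna and K. Kumaran, "Integrated scheduling of unicast and multicast traffic in an input-queued switch," *Proc. IEEE INFOCOM*, 1999.

[6] J. K. Sundararajan, S. Deb and M. Médard, "Extending the Birkhoff-von Neumann switching strategy to multicast switches," *Proc. IFIP Networking*, 2005.

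[7] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Math. Oper. Res.*, 1999.

[8] D. Shah, D. N. C. Tse and J. N. Tsitsiklis, "Hardness of low delay network scheduling," *IEEE Trans. Inf. Theory*, 2011.

[9] A. Kakhbod and S. M. S. Tabatabaei Yazdi, "On describing the routing capacity regions of networks," arXiv:1004.1236.

[10] P. O. Vontobel and R. Koetter, "Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes," arXiv:cs/0512078.

[11] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, 2007.

[12] I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin, "Disorder, entropy and harmonic functions," *Ann. Probab.*, 2015.

[13] A. Lubotzky, *Discrete Groups, Expanding Graphs and Invariant Measures*. Birkhäuser, 1994.

[14] J. Justesen, "A class of constructive asymptotically good algebraic codes," *IEEE Trans. Inf. Theory*, 1972.

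[15] I. Dinur and O. Reingold, "Assignment testers: towards a combinatorial proof of the PCP theorem," *SIAM J. Comput.*, 2006.

[16] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan and S. Vadhan, "Robust PCPs of proximity, shorter PCPs, and applications to coding," *SIAM J. Comput.*, 2006.

[17] G. A. Margulis, "Explicit constructions of graphs without short cycles and low density codes," *Combinatorica*, 1982.

[18] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, 1962.
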